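\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vphi}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\ggrad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Relative Smoothness on Statistical Manifolds]{The Exact Worst-Case Complexity of Relatively Smooth Minimization on Statistical Manifolds}
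\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a statistical manifold, relative smoothness and relative strong convexity can be defined without a potential, by $\mu g\preceq\Hess^\nabla f\preceq Lg$ with $0\le\mu<L$. We determine the exact worst-case error, over statistical manifolds of all dimensions, of minimizing such a function on a compact geodesically convex set with $N$ first-order queries. If a minimizer has canonical divergence at most $R$ from the starting point, this error is $(L-\mu)R/\sum_{j<N}(\mu/(L-\mu))^j$, for deterministic and randomized methods alike. It decays geometrically if $L<2\mu$, equals $\mu R/N$ if $L=2\mu$, and never falls below $(L-2\mu)R$ if $L>2\mu$. For merely convex objectives, no number of queries improves on the guarantee given by the first. The optimal error is attained by a convexified mirror step, whose arithmetic cost we do not bound. For $\mu>0$, the same step retains the classical linear rate in the dually flat setting and whenever the cubic tensor vanishes.
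\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
The convergence theory of gradient descent has two well-known non-Euclidean versions. Mirror descent works in an affine space and measures steps by a convex potential. Riemannian gradient descent works in a curved space and measures steps by a metric that is parallel. Elshiaty and Petra~\cite{EP} showed that the smoothness hypotheses of the two theories have the same geometric form: each bounds a covariant derivative of the Riemannian gradient. Together with a convexity assumption, this common hypothesis reads
\begin{equation}\label{eq:class}
\mu\,g(v,v)\le g(\nabla^\ast_v\ggrad f,v)\le L\,g(v,v)\qquad\forall v\in TM .
\end{equation}
The conclusions agree as well. For $\mu>0$, both methods converge at the rate $(1-\mu/L)^N$. In the first theory the rate does not depend on the cubic tensor, and in the second it does not depend on the curvature.

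Condition~\eqref{eq:class} involves only a metric and a pair of dual connections. It therefore makes sense on every statistical manifold, for instance on a curved exponential family, where in general neither theory applies. This raises the question of whether~\eqref{eq:class} is itself the reason for fast convergence. Are the two theories special cases of one theorem about statistical manifolds?

We answer this by computing exactly what~\eqref{eq:class} guarantees. Let $0\le\mu<L$, let the feasible set be compact and geodesically convex, and let a minimizer have canonical divergence at most $R$ from the starting point. Theorem~\ref{thm:main} shows that the best error achievable with $N$ queries, in the worst case over statistical manifolds of all dimensions, is
\begin{equation}\label{eq:intro-rate}
\frac{(L-\mu)R}{1+r+\dots+r^{N-1}},\qquad r=\frac{\mu}{L-\mu}.
\end{equation}
The classical bound for mirror descent is the same expression with $r=L/(L-\mu)$. The error~\eqref{eq:intro-rate} tends to zero if and only if $L\le2\mu$. Thus a convergence theory free of dimension, curvature and cubic tensor does exist, but only up to condition number two.

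\subsection*{Related Work}
The analysis of mirror descent under relative smoothness is due to \cite{BDX,BBT,LFN}, and its dually flat interpretation to \cite{RM}. The $O(1/N)$ rate for convex objectives cannot be improved for general potentials~\cite{DTAB}, or even for the entropy~\cite{AO}. For geodesically convex optimization on Riemannian manifolds we refer to \cite{ZS,Boumal}. There, negative curvature obstructs acceleration~\cite{HM,CB}. All these lower bounds leave the unaccelerated rates intact. For exact minimax results in Euclidean space, see~\cite{DT}.

Mirror descent has been extended to non-Hessian metrics~\cite{GWS}, logarithmic divergences~\cite{KWR}, general cost functions~\cite{LA}, and Riemannian manifolds~\cite{HLJMZ,JST,DSW}. The guarantees in these works use additional structure, such as a cost function, an ambient space or a reparametrization. We know of no earlier complexity bound, upper or lower, that treats~\eqref{eq:class} on general statistical manifolds beyond the two classical cases.

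We use the intrinsic formulation of~\cite{EP} and the canonical divergence of Ay and Amari~\cite{AA}. Our lower bound reveals one piece of hidden information per query, an idea of Nemirovski and Yudin~\cite{NY}, through smooth gates of the kind used in~\cite{CDHS}. The conformal change of a statistical structure is taken from \cite{OAT,Kurose}. The derivation of geodesic connectedness from a proper convex function follows the idea of~\cite{AK}.

\subsection*{Contribution and Organisation}
All results concern compact geodesically convex feasible sets and count oracle calls only.
\begin{enumerate}
\item \textit{Exact complexity on statistical manifolds.}
\begin{enumerate}
\item \textit{An optimal method.} We minimize a strongly convex envelope of the Taylor upper model. This deterministic method achieves~\eqref{eq:intro-rate} on every statistical manifold; see Section~\ref{sec:upper}.
\item \textit{A matching lower bound.} For each $N$ we construct high-dimensional statistical manifolds on which every randomized method has an error arbitrarily close to~\eqref{eq:intro-rate} or larger; see Section~\ref{sec:lower}.
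\end{enumerate}
\item \textit{Recovery of the classical rates.}
\begin{enumerate}
\item \textit{Flatness.} In the dually flat setting, the method is mirror descent; see Section~\ref{sec:flat}.
\item \textit{Cubic control.} For $\mu>0$, a bound on the cubic tensor gives a linear rate after an explicit initial phase, for all condition numbers and all curvatures; see Section~\ref{sec:cubic}.
\end{enumerate}
\end{enumerate}
Section~\ref{sec:setting} collects the geometric tools. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:classical} relates it to the two classical theories. Two auxiliary lemmas are proved in Appendix~\ref{app:proofs}.

\subsection*{Notation}
The symbol $\partial$ denotes differentiation in primal affine coordinates, $\partial_\eta$ differentiation in dual affine coordinates, and $\la\cdot,\cdot\ra$ the pairing between them. We put $\|v\|=\sqrt{g(v,v)}$ and $t^+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, a \emph{geodesic} is a $\nabla$-geodesic, affinely parametrized on $[0,1]$.

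\section{Geometric Setting}\label{sec:setting}
\subsection{Statistical manifolds}
A \emph{statistical manifold} \cite{Lauritzen,Amari} is a smooth manifold $M$ with a Riemannian metric $g$ and a torsion-free connection $\nabla$ whose cubic tensor $C=\nabla g$ is totally symmetric. The dual connection, defined by
\begin{equation*}
Xg(Y,Z)=g(\nabla^\ast_XY,Z)+g(Y,\nabla_XZ),
\end{equation*}
is then torsion-free too. The manifold is dually flat if $\nabla$ is flat. If $C=0$, both connections equal the Levi--Civita connection.

Taking $Y=\ggrad f$ in the duality relation gives
\begin{equation*}
g(\nabla^\ast_X\ggrad f,Z)=X(df(Z))-df(\nabla_XZ)=\Hess^\nabla f(X,Z).
\end{equation*}
This computation from~\cite{EP} does not use flatness. Hence~\eqref{eq:class} is equivalent to $\mu g\preceq\Hess^\nabla f\preceq Lg$.

\subsection{Divergence and Taylor bounds}
For a geodesic $\gamma$, set
\begin{equation*}
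q_\gamma(t):=\int_0^t(t-u)\,\|\dot\gamma(u)\|^2\,du .
\end{equation*}
Then $q_\gamma(0)=q_\gamma'(0)=0$ and $q_\gamma''=\|\dot\gamma\|^2$, while $(f\circ\gamma)''=\Hess^\nabla f(\dot\gamma,\dot\gamma)$. If $f$ satisfies~\eqref{eq:class} and $\gamma$ runs from $x$ to $y$, two integrations give
\begin{equation}\label{eq:taylor}
\mu\,q_\gamma(1)\le f(y)-f(x)-df_x(\dot\gamma(0))\le L\,q_\gamma(1).
\end{equation}

We call $\cX\subseteq M$ \emph{geodesically convex} if any two of its points are joined by at least one geodesic in $\cX$. For $x,y\in\cX$, the \emph{canonical divergence} is
\begin{equation*}
D(y,x):=\inf\{q_\gamma(1):\gamma\text{ is a geodesic in $\cX$ from $x$ to $y$}\}.
\end{equation*}
When geodesics are unique, this is the divergence of~\cite{AA}. It is the Bregman divergence on a convex domain with a Hessian metric, and half the squared length of the connecting geodesic when $C=0$.

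Along a geodesic, $\frac d{dt}\|\dot\gamma\|^2=C(\dot\gamma,\dot\gamma,\dot\gamma)$. Therefore, if $|C(v,v,v)|\le2K\|v\|^3$ at the points of a nonconstant geodesic, then
\begin{equation}\label{eq:speed}
\Bigl|\frac d{dt}\,\frac1{\|\dot\gamma(t)\|}\Bigr|\le K .
\end{equation}

\subsection{Conformal changes and convex exhaustions}
The first lemma produces curved statistical manifolds from flat ones. It describes the $1$-conformal change of \cite{OAT,Kurose}.

\begin{lemma}[Conformal change]\label{lem:conformal}
Let $M_0\subseteq\R^n$ be open and convex, with flat connection $\nabla^0$, metric $g_0=\partial^2\vphi\succ0$ and dual coordinates $\eta=\partial\vphi(x)$. Let $w$ be a smooth function of $\eta$. On $M=\{w>0\}$, define
\begin{equation*}
g:=g_0/w,\qquad \nabla_XY:=\nabla^0_XY+g(X,Y)\ggrad_{g_0}w .
\end{equation*}
Then $(M,g,\nabla)$ is a statistical manifold whose $\nabla^\ast$-geodesics are reparametrized straight lines in $\eta$. For every smooth $f$,
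\begin{equation}\label{eq:conformal-hessian}
\Hess^\nabla f=\partial^2f-\la\partial f,\partial_\eta w\ra\,g .
\end{equation}
\end{lemma}

The second lemma lets us verify geodesic convexity without solving the geodesic equation.

\begin{lemma}[Convex exhaustion]\label{lem:connected}
Let $M$ be a connected statistical manifold. Suppose that a smooth function $b$ has compact sublevel sets and $\Hess^\nabla b\succ0$. Then $M$ and all sublevel sets of $b$ are geodesically convex.
\end{lemma}

\section{The Exact Complexity}\label{sec:main}
A \emph{geometry} consists of a statistical manifold $M$ of any finite dimension, a compact geodesically convex set $\cX\subseteq M$, and a point $x_0\in\cX$. An \emph{objective} is a smooth $f:M\to\R$ that satisfies~\eqref{eq:class} and has a minimizer $x^\ast$ over $\cX$ with $D(x^\ast,x_0)\le R$.

A \emph{method} knows the geometry and the numbers $L,\mu,R$, and may be randomized. It chooses $N$ points of $M$ adaptively, receives $f$ and $df$ at each of them, and returns a point $\hat x\in\cX$. The minimax error is
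\begin{equation*}
\cE_N(L,\mu,R):=\sup_{\text{geometry}}\ \inf_{\text{method}}\ \sup_{\text{objective}}\ \mathbb E\bigl[f(\hat x)-\min_{\cX}f\bigr].
\end{equation*}

\begin{theorem}[Minimax error on statistical manifolds]\label{thm:main}
Let $0\le\mu<L$, $R>0$ and $N\ge1$, and put $r=\mu/(L-\mu)$. Then
\begin{equation}\label{eq:main}
\cE_N(L,\mu,R)=\frac{(L-\mu)R}{1+r+\dots+r^{N-1}} .
\end{equation}
The upper bound is achieved by a deterministic method. The lower bound remains valid if each query returns the germ of $f$ at the query point.
\end{theorem}

Summing the geometric series gives three regimes.

\begin{corollary}[Threshold at condition number two]\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation*}
\cE_N(L,\mu,R)=
\begin{cases}
(2\mu-L)R/(r^N-1), & L<2\mu,\\
\mu R/N, & L=2\mu,\\
(L-2\mu)R/(1-r^N), & L>2\mu.
\end{cases}
\end{equation*}
In particular, $\cE_N(L,\mu,R)\to(L-2\mu)^+R$ as $N\to\infty$, and $\cE_N(L,0,R)=LR$ for every $N$.
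\end{corollary}

The lower bound covers descent along dual geodesics with any step sizes, natural gradient methods, and methods that use higher derivatives. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} constructs the hard instances, and Section~\ref{sec:proof} combines the two.

\subsection{The convexified mirror step}\label{sec:upper}
For $x,y\in\cX$, define the upper model
\begin{equation*}
U_x(y):=\inf_\gamma\bigl\{f(x)+df_x(\dot\gamma(0))+L\,q_\gamma(1)\bigr\},
\end{equation*}
where $\gamma$ ranges over the geodesics in $\cX$ from $x$ to $y$. On a curved manifold, $U_x$ need not be convex. We therefore replace it by the envelope
\begin{equation*}
\bar U_x(y):=\sup\bigl\{h(y):h\in C^\infty(M),\ \Hess^\nabla h\succeq\mu g,\ h\le U_x\text{ on }\cX\bigr\}.
\end{equation*}
The envelope is determined by $f(x)$ and $df_x$. By~\eqref{eq:taylor}, $f$ is one of the competitors $h$, and
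\begin{equation}\label{eq:sandwich}
f\le\bar U_x\le U_x\le f+(L-\mu)D(\cdot,x)\qquad\text{on }\cX .
\end{equation}
As a supremum of continuous functions, $\bar U_x$ is lower semicontinuous and attains its minimum on $\cX$. The \emph{convexified mirror step} is
\begin{equation}\label{eq:step}
x_{k+1}\in\argmin_{y\in\cX}\bar U_{x_k}(y).
\end{equation}
We write $\Delta_k:=f(x_k)-\min_\cX f$.

\begin{proposition}[Convergence without flatness]\label{prop:upper}
Let $f$ satisfy~\eqref{eq:class} with $0\le\mu<L$. Then the iterates~\eqref{eq:step} satisfy
\begin{equation}\label{eq:three-point}
f(x_{k+1})-f(u)\le(L-\mu)D(u,x_k)-\mu D(u,x_{k+1})\qquad\forall u\in\cX .
\end{equation}
If $D(x^\ast,x_0)\le R$ for a minimizer $x^\ast$, then $\Delta_N$ is at most the right-hand side of~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Write $\bar U=\bar U_{x_k}$, and let $\gamma$ be a geodesic in $\cX$ from $x_{k+1}$ to $u$. The function $\psi=\bar U\circ\gamma-\mu q_\gamma$ is a finite supremum value of the convex functions $h\circ\gamma-\mu q_\gamma$, so it is convex. Since $\gamma(0)$ minimizes $\bar U$,
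\begin{equation*}
\psi(1)-\psi(0)\ge\frac{\psi(t)-\psi(0)}t\ge-\mu\,\frac{q_\gamma(t)}t\longrightarrow0\qquad\text{as }t\downarrow0 .
\end{equation*}
Thus $\bar U(x_{k+1})+\mu D(u,x_{k+1})\le\bar U(u)$, and~\eqref{eq:sandwich} gives~\eqref{eq:three-point}.

The choice $u=x_k$ shows that $\Delta_k$ is nonincreasing. With $u=x^\ast$ we then obtain
\begin{equation*}
\Delta_N\le\Delta_{k+1}\le(L-\mu)\bigl(D(x^\ast,x_k)-rD(x^\ast,x_{k+1})\bigr),\qquad0\le k<N .
\end{equation*}
Multiply by $r^k$ and sum over $k$. The right-hand side telescopes to at most $(L-\mu)R$.
\end{proof}

The proof does not use the symmetry of $C$. Proposition~\ref{prop:upper} therefore holds for any torsion-free connection and any Riemannian metric.

\subsection{The hard instances}\label{sec:lower}
Fix $N\ge1$ and $\kappa>1$, and define
\begin{equation*}
P_k:=\sum_{j=1}^{N-k}(\kappa-1)^{-j}\quad(0\le k\le N),\qquad P_{N+1}:=-1 .
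\end{equation*}
This sequence is strictly decreasing, $P_N=0$, and
\begin{equation}\label{eq:recurrence}
(\kappa-1)P_k=P_{k+1}+1\qquad(0\le k\le N).
\end{equation}
The recurrence is the equality case of~\eqref{eq:three-point} for $\mu=1$, $L=\kappa$ and constant error $1$.

\begin{proposition}[A hard family]\label{prop:hard}
There is $c=c(N,\kappa)$ such that, for all sufficiently small $\delta>0$, some geometry carries a finite family of smooth functions $f_\sigma$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $(1-c\delta)g\preceq\Hess^\nabla f_\sigma\preceq(\kappa+c\delta)g$ on $M$, and $f_\sigma$ attains its minimum over $M$ at a point of $\cX$.
\item Every geodesic $\gamma$ starting at $x_0$ has $q_\gamma(1)\le P_0+c\delta$.
\item If $\sigma$ is uniformly random, every method with $N$ germ queries has $\mathbb E[f_\sigma(\hat x)-\min f_\sigma]\ge1-c\delta$.
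\end{enumerate}
\end{proposition}

The idea is as follows. On a flat manifold, all the functions $\vphi-\la a,\cdot\ra$ have the same Hessian, but one gradient reveals $a$. We hide $a$ behind a chain of gates. The gates barely change the Hessian once we remove the points at which a gate that is not fully open multiplies a coordinate of appreciable size. The remaining set is convex in dual coordinates, and a conformal change makes it convex for the primal connection as well. This change multiplies the Hessian by the value at $a$ of a tangent plane of $w$. The condition number is then a ratio of slacks in a polytope, which we can compute.

In the rest of this subsection, the constants in $O(\delta)$ depend only on $N$ and $\kappa$.

\subsubsection{The flat model}
Let $B:=\lceil(2N+1)\delta^{-3}\rceil$. Let $\cT$ be the tree of words of length at most $N+1$ over $B$ letters, with root $\varnothing$, and put $\cT'=\cT\setminus\{\varnothing\}$. We write $|\tau|$ for the length of $\tau$ and $\tau[k]$ for its prefix of length $k$. The relation $\tau\sqsubseteq\nu$ means that $\tau$ is a prefix of $\nu$, and $\nu\wedge\tau$ is the longest common prefix. The index $\sigma$ will range over the leaves, that is, the words of length $N+1$.

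Let $M_0$ consist of the pairs $x=(p,\xi)$, where $p$ is a strictly positive probability vector on $\cT$ and $\xi\in\R^{\cT'}$. Its primal coordinates are $(p_\tau,\xi_\tau)_{\tau\in\cT'}$. The potential is
\begin{equation*}
\vphi(x):=\frac1\beta\sum_{\tau\in\cT}p_\tau\ln p_\tau+\sum_{\tau\in\cT'}\frac{\xi_\tau^2}{2\omega^{|\tau|}} .
\end{equation*}
The parameter $\omega\in(0,\delta^3]$ is fixed in Lemma~\ref{lem:hessian}. Given $\omega$, we take $\beta$ so large that
\begin{equation}\label{eq:beta}
\beta\ge\delta^{-1}\ln|\cT|\ge1,\qquad\beta\,|\cT|\,e^{-\beta\theta\delta}\le\omega^{N+1},
\end{equation}
where $\theta:=\min_{1\le j\le N+1}(P_{j-1}-P_j)>0$. The dual coordinates $\eta=(s,y)$ are
\begin{equation*}
s_\tau=\frac1\beta\ln\frac{p_\tau}{p_\varnothing},\qquad y_\tau=\frac{\xi_\tau}{\omega^{|\tau|}}\qquad(\tau\in\cT').
\end{equation*}
They range over all of $\R^{\cT'}\times\R^{\cT'}$. We set $s_\varnothing=0$. The flat metric is
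\begin{equation}\label{eq:flat-metric}
g_0=\frac1\beta\sum_{\tau\in\cT}\frac{dp_\tau^2}{p_\tau}+\sum_{\tau\in\cT'}\omega^{|\tau|}\,dy_\tau^2 .
\end{equation}

For $\nu\in\cT$, let $a^\nu$ be the point of the dual space with
\begin{equation}\label{eq:targets}
s_\tau(a^\nu)=P^+_{|\tau|}-P_{|\nu\wedge\tau|},\qquad
y_\tau(a^\nu)=\begin{cases}1,&\tau\sqsubseteq\nu,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The first formula also gives $s_\varnothing=0$. Let $A$ be the convex hull of the points $a^\nu$.

\subsubsection{The conformal factor}
Let $\cH$ be the following finite family of affine functions of $\eta$. For each $\tau\in\cT$, of length $l$, and each $0\le k\le l-2$, it contains
\begin{equation*}
h_{k,\tau}:=\frac{(P_k-P_l)\,(y_{\tau[k+1]}-2\delta)+s_{\tau[k]}-s_\tau}{P_k-P_l^+}.
\end{equation*}
The denominator is positive because $k<l$ and $k<N$. The family also contains the constant $1$, the functions $1\pm\delta s_\tau$, and the functions $1+\delta\sum_{\tau\in\cT'}\pm y_\tau$ for all choices of signs. Set
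\begin{equation*}
w:=-\frac1\Lambda\ln\sum_{h\in\cH}e^{-\Lambda h},\qquad\Lambda:=\delta^{-1}\ln|\cH| .
\end{equation*}
As a function of $\eta$, $w$ is smooth, concave, and independent of $\omega$ and $\beta$. It satisfies
\begin{equation}\label{eq:softmin}
\min_{h\in\cH}h-\delta\le w\le\min_{h\in\cH}h\le1 .
\end{equation}
We denote its tangent plane at $\eta$ by $T_\eta(a):=w(\eta)+\la a-\eta,\partial_\eta w(\eta)\ra$.

\begin{lemma}[Slack bounds]\label{lem:slack}
For all $a\in A$, $h\in\cH$ and $\eta$, the numbers $h(a)$ and $T_\eta(a)$ lie in $[1-O(\delta),\kappa+O(\delta)]$.
\end{lemma}

\begin{proof}
For the bound on $h(a)$, it suffices to take $a=a^\nu$. At this point $|s_\tau|\le P_0+1$ and $\sum_\tau|y_\tau|\le N+1$. This settles all members of $\cH$ other than the $h_{k,\tau}$.

Put $i=|\nu\wedge\tau|$, so that $|\nu\wedge\tau[k]|=\min\{i,k\}$. By~\eqref{eq:targets},
\begin{equation*}
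s_{\tau[k]}(a^\nu)-s_\tau(a^\nu)=P_{\max\{i,k\}}-P_l^+ .
\end{equation*}
Moreover, $y_{\tau[k+1]}(a^\nu)$ equals $1$ if $i>k$ and $0$ otherwise. Hence $h_{k,\tau}(a^\nu)=1+O(\delta)$ for $i\le k$, and
\begin{equation*}
h_{k,\tau}(a^\nu)=1+\frac{P_i-P_l}{P_k-P_l^+}+O(\delta)\qquad\text{for }k<i\le l .
\end{equation*}
We have $(\kappa-1)P_l^+\le P_l+1$. For $l\le N$ this follows from~\eqref{eq:recurrence}, and for $l=N+1$ both sides vanish. Consequently, for $k<i\le l$,
\begin{equation*}
0\le P_i-P_l\le(P_{k+1}+1)-(P_l+1)\le(\kappa-1)(P_k-P_l^+),
\end{equation*}
which proves the bound on $h(a)$.

Finally, the weights $\pi_h=e^{-\Lambda(h(\eta)-w(\eta))}$ sum to one, and $\partial_\eta w(\eta)=\sum_h\pi_h\partial_\eta h$. Therefore
\begin{equation*}
T_\eta(a)=\sum_h\pi_h\,h(a)+\frac1\Lambda\sum_h\pi_h\ln\pi_h ,
\end{equation*}
and the last term lies in $[-\delta,0]$.
\end{proof}

Let $(M,g,\nabla)$ be the statistical manifold that Lemma~\ref{lem:conformal} associates with $w$. By~\eqref{eq:softmin}, every $h\in\cH$ is positive on $M$ and $w\le1$. Thus
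\begin{equation}\label{eq:bounded}
|s_\tau|<1/\delta,\qquad\sum_\tau|y_\tau|<1/\delta,\qquad g_0\preceq g\qquad\text{on }M .
\end{equation}
In dual coordinates, $M$ is a bounded open convex set. For small $\delta$ it contains $A$, by~\eqref{eq:softmin} and Lemma~\ref{lem:slack}.

\subsubsection{The objectives}
Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $\nu\in\cT$ and $1\le j\le|\nu|$, define the gate $\chi_j$ and the linear function $z_j$ by
\begin{equation*}
\chi_j(x):=\prod_{i=1}^{j-1}\chi\bigl(y_{\nu[i]}/\delta\bigr),\qquad z_j(x):=\la a^{\nu[j]}-a^{\nu[j-1]},x\ra .
\end{equation*}
Both depend on $\nu$ only through $\nu[j]$. By~\eqref{eq:targets},
\begin{equation*}
z_j=(P_{j-1}-P_j)\,m_j+\xi_{\nu[j]},\qquad m_j:=\sum_{\tau\sqsupseteq\nu[j]}p_\tau .
\end{equation*}
We set
\begin{equation}\label{eq:objective}
f_\nu(x):=\vphi(x)-\la a^\varnothing,x\ra-\sum_{j=1}^{|\nu|}\chi_j(x)\,z_j(x)=\vphi(x)-\la a(x),x\ra ,
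\end{equation}
where $a(x):=a^\varnothing+\sum_j\chi_j(x)(a^{\nu[j]}-a^{\nu[j-1]})$. Since $1=\chi_1\ge\chi_2\ge\dots\ge0$, the point $a(x)$ is a convex combination of the $a^{\nu[j]}$. In particular, $a(x)\in A$.

\begin{lemma}[Hessian bounds]\label{lem:hessian}
If $\omega$ is sufficiently small in terms of $N$, $\kappa$ and $\delta$, then for all $\nu\in\cT$,
\begin{equation*}
(1-O(\delta))\,g\preceq\Hess^\nabla f_\nu\preceq(\kappa+O(\delta))\,g\qquad\text{on }M .
\end{equation*}
\end{lemma}

\begin{proof}
Let $c'$ denote constants that may depend on $N,\kappa,\delta$, but not on $\omega$ or $\beta$. Fix $x\in M$ and a tangent vector $v$ with $g_0(v,v)=1$. We claim that
\begin{equation}\label{eq:gate-errors}
|z_j|\,|\partial\chi_j|\le c'\omega,\qquad\bigl|\partial^2(\chi_jz_j)[v,v]\bigr|\le c'\sqrt\omega .
\end{equation}
If $y_{\nu[i]}>\delta$ for all $1\le i<j$, then $\chi_j=1$ near $x$ and both left-hand sides vanish.

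Otherwise, choose $1\le i<j$ with $y_{\nu[i]}\le\delta$. Every $\tau\sqsupseteq\nu[j]$ has length at least $i+1$, so $h_{i-1,\tau}$ belongs to $\cH$. Its positivity gives $s_\tau-s_{\tau[i-1]}<-\theta\delta$, and hence
\begin{equation*}
p_\tau\le p_\tau/p_{\tau[i-1]}\le e^{-\beta\theta\delta}.
\end{equation*}
By~\eqref{eq:beta}, $m_j\le\beta m_j\le\omega^j$. Formula~\eqref{eq:flat-metric} and the Cauchy--Schwarz inequality then yield
\begin{equation*}
|dm_j(v)|\le\sqrt{\beta m_j}\le\omega^{j/2},\qquad|d\xi_{\nu[j]}(v)|\le\omega^{j/2}.
\end{equation*}
Together with $|\xi_{\nu[j]}|\le\omega^j/\delta$, this shows
\begin{equation*}
|z_j|\le c'\omega^j,\qquad|dz_j(v)|\le c'\omega^{j/2}.
\end{equation*}
The gate $\chi_j$ depends only on coordinates $y_\tau$ with $|\tau|\le j-1$. These are linear in $x$, with $|\partial y_\tau|=\omega^{-|\tau|}$ and $|dy_\tau(v)|\le\omega^{-|\tau|/2}$. Thus
\begin{equation*}
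|\partial\chi_j|\le c'\omega^{1-j},\qquad|d\chi_j(v)|\le c'\omega^{(1-j)/2},\qquad|\partial^2\chi_j[v,v]|\le c'\omega^{1-j}.
\end{equation*}
Since $\partial^2(\chi_jz_j)[v,v]=z_j\,\partial^2\chi_j[v,v]+2\,d\chi_j(v)\,dz_j(v)$, the claim follows.

Now $\partial f_\nu=\eta-a(x)-e$, where $e=\sum_jz_j\,\partial\chi_j$. Using $\partial^2\vphi=wg$ in~\eqref{eq:conformal-hessian}, we find
\begin{equation*}
\Hess^\nabla f_\nu=T_\eta(a(x))\,g+\la e,\partial_\eta w\ra\,g-\sum_j\partial^2(\chi_jz_j).
\end{equation*}
We have $|\partial_\eta w|\le\max_h|\partial_\eta h|\le c'$ and $g_0\preceq g$. By~\eqref{eq:gate-errors}, the last two terms together lie between $-c'\sqrt\omega\,g$ and $c'\sqrt\omega\,g$. Choose $\omega$ with $c'\sqrt\omega\le\delta$ and apply Lemma~\ref{lem:slack}.
\end{proof}

We also need the values of the objectives. By~\eqref{eq:beta}, \eqref{eq:bounded} and $\omega\le\delta^3$, we have $|\vphi|\le\delta$ and $\sum_\tau|\xi_\tau|\le\delta$ on $M$. By~\eqref{eq:targets}, $s_\tau(a^\nu)\in[-P_0,0]$ unless $\tau=\nu$ is a leaf, in which case $s_\tau(a^\nu)=1$. Thus~\eqref{eq:objective} gives, for every leaf $\sigma$,
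\begin{equation}\label{eq:values}
-\delta\le f_\varnothing\le P_0+\delta,\qquad-p_\sigma-2\delta\le f_\sigma\le P_0+2\delta\qquad\text{on }M .
\end{equation}

\subsubsection{Geodesic convexity and the query bound}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We first construct $\cX$. The closure of $M$ in $M_0$ is compact. On its boundary $w=0$, and $dw\ne0$ there because $w$ is concave in $\eta$ and positive somewhere. By~\eqref{eq:conformal-hessian},
\begin{equation*}
\Hess^\nabla(-w)=-\partial^2w+\frac{g_0(\ggrad_{g_0}w,\ggrad_{g_0}w)}{w}\,g_0 .
\end{equation*}
This is positive definite near the boundary, and hence so is
\begin{equation*}
\Hess^\nabla(-\ln w)=w^{-1}\Hess^\nabla(-w)+w^{-2}\,dw\otimes dw .
\end{equation*}
The function $f_\varnothing$ is bounded and has positive definite Hessian. For a large constant $\lambda$, the function $b=-\ln w+\lambda f_\varnothing$ therefore satisfies the hypotheses of Lemma~\ref{lem:connected}.

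Let $x_0$ and $x_\sigma$ be the points of $M$ with dual coordinates $a^\varnothing$ and $a^\sigma$. Let $\cX$ be a sublevel set of $b$ that contains $x_0$ and all $x_\sigma$. Then $\cX$ is compact, and both $\cX$ and $M$ are geodesically convex.

(i) The Hessian bounds are Lemma~\ref{lem:hessian}. Near $x_\sigma$, all gates of $f_\sigma$ equal $1$, so $f_\sigma=\vphi-\la a^\sigma,\cdot\ra$ there. Thus $x_\sigma$ is a critical point, and by~\eqref{eq:taylor} it minimizes $f_\sigma$ on $M$. It also minimizes $\vphi-\la a^\sigma,\cdot\ra$ on $M_0$. Comparing with points where $\xi=0$ and $p_\sigma\to1$, we obtain
\begin{equation}\label{eq:minimum}
\min f_\sigma\le-1 .
\end{equation}

(ii) The point $x_0$ is critical for $f_\varnothing$. For any geodesic starting at $x_0$, inequalities~\eqref{eq:taylor} and~\eqref{eq:values} give $(1-O(\delta))\,q_\gamma(1)\le P_0+2\delta$.

(iii) By conditioning on its randomness, we may assume that the method is deterministic. If $1\le k\le N$ and $y_{\sigma[k]}(x)<\delta/2$, then all gates $\chi_j$ with $j>k$ vanish near $x$. In that case $f_\sigma$ and $f_{\sigma[k]}$ have the same germ at $x$.

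Consider a simulated run in which the $k$-th query $x^{(k)}$ is answered with the germ of $f_{\sigma[k]}$. In this run, $x^{(k)}$ depends only on $\sigma[k-1]$, and the output $\hat x$ depends only on $\sigma[N]$. Given $\sigma[k-1]$, the word $\sigma[k]$ is uniform among $B$ children. Since $\sum_\tau|y_\tau|<1/\delta$ and $\sum_\tau p_\tau=1$,
\begin{equation*}
\mathbb P\bigl[y_{\sigma[k]}(x^{(k)})\ge\delta/2\bigr]\le\frac2{\delta^2B},\qquad
\mathbb P\bigl[p_\sigma(\hat x)>\delta\bigr]\le\frac1{\delta B}.
\end{equation*}
By the choice of $B$, with probability at least $1-\delta$ none of these $N+1$ events occurs. Then every simulated answer is the true answer, so the true run coincides with the simulated one. By~\eqref{eq:values} and~\eqref{eq:minimum}, its error is at least $1-3\delta$. The error is always nonnegative, so its expectation is at least $1-4\delta$.
\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of the main theorem}}\label{sec:proof}
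The upper bound is Proposition~\ref{prop:upper}, because $x_N$ is computed from the $N$ queries $x_0,\dots,x_{N-1}$.

For the lower bound, first let $\mu>0$ and choose $1<\kappa<L/\mu$. Apply Proposition~\ref{prop:hard} with $\delta$ so small that $c\delta<1$ and $(\kappa+c\delta)/(1-c\delta)\le L/\mu$. Keep $\nabla$ and rescale:
\begin{equation*}
\tilde g:=\frac R{P_0+c\delta}\,g,\qquad\tilde f_\sigma:=\frac{\mu R}{(P_0+c\delta)(1-c\delta)}\,f_\sigma .
\end{equation*}
Then $(M,\tilde g,\nabla)$ is a statistical manifold, and by (i) and (ii) each $\tilde f_\sigma$ is an objective with parameters $L,\mu,R$. By (iii),
\begin{equation*}
\cE_N(L,\mu,R)\ge\frac{\mu R}{P_0+c\delta}.
\end{equation*}
Let $\delta\to0$ and then $\kappa\to L/\mu$. In the limit, $P_0=r(1+r+\dots+r^{N-1})$. Since $\mu/r=L-\mu$, this proves~\eqref{eq:main}.

Finally, $\cE_N(L,0,R)\ge\cE_N(L,\mu,R)$ for all $0<\mu<L$, and the right-hand side tends to $LR$ as $\mu\to0$. \qed

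\begin{remark}[Other measures of the initial distance]\label{rem:distance}
We do not claim that primal geodesics are unique in the hard instances. This does not affect the radius, since (ii) bounds every geodesic from $x_0$ to every point.

The failure of convergence for convex objectives also persists if $D$ is replaced by the full energy $\int_0^1\|\dot\gamma\|^2\,dt$, which is the symmetric divergence in the flat case. Let $\gamma$ run from $x_0$ to $x_\sigma$, with reversal $\bar\gamma$. By~\eqref{eq:taylor} and~\eqref{eq:values}, $q_{\bar\gamma}(1)\le P_0+1+O(\delta)$. The energy $q_\gamma(1)+q_{\bar\gamma}(1)$ is thus at most $2P_0+1+O(\delta)$. For $\kappa=3$ we have $P_0<1$. Hence, for every $N$, there is a family with $0\preceq\Hess^\nabla f_\sigma\preceq4g$ and energy at most $4$ on which $N$ queries leave an expected error of at least $1/2$.
\end{remark}

\section{Recovering the Classical Rates}\label{sec:classical}
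The obstruction in Theorem~\ref{thm:main} requires curvature and metric variation at the same time. We show that the step~\eqref{eq:step}, without modification, benefits from the absence of either. Throughout, $f$ is an objective in the sense of Section~\ref{sec:main}.

\subsection{Dually flat manifolds}\label{sec:flat}
Let $M\subseteq\R^n$ be open and convex, with its flat connection and $g=\partial^2\vphi$. Then
\begin{equation*}
U_x(y)=f(x)+\la\partial f(x),y-x\ra+L\,D(y,x)
\end{equation*}
has Hessian $Lg$. Hence $\bar U_x=U_x$, and~\eqref{eq:step} is the mirror step on $\cX$ with step size $1/L$. The proof of Proposition~\ref{prop:upper} now gives $LD(u,x_{k+1})$ in place of $\mu D(u,x_{k+1})$. The result is~\eqref{eq:intro-rate} with $r=L/(L-\mu)$, which is the bound of \cite[Theorem~3.1]{LFN}.

Flatness therefore enters the classical proof by making the upper model $L$-strongly convex. On a general statistical manifold one can always retain the modulus $\mu$ of the objective itself, and Theorem~\ref{thm:main} shows that no method does better in the worst case.

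\subsection{Cubic control}\label{sec:cubic}
In \cite[Section~4]{EP}, a condition on the cubic tensor restores Riemannian stationarity in the flat setting. A bound on the same tensor restores linear convergence in the curved setting. The proof is the usual self-concordance calculation~\cite{NN}, carried out along a geodesic.

\begin{proposition}[Linear convergence under cubic control]\label{prop:cubic}
Let $0<\mu<L$, and let $(x_k)$ be generated by~\eqref{eq:step}.
\begin{enumerate}[label=(\roman*)]
\item If $C=0$ on $\cX$, then $\Delta_{k+1}\le(1-\mu/L)\Delta_k$.
\item If $|C(v,v,v)|\le2K\|v\|^3$ on $\cX$ for some $K>0$, then
\begin{equation*}
\Delta_k-\Delta_{k+1}\ge\frac\mu{8L}\min\Bigl\{\Delta_k,\frac\mu{8K^2}\Bigr\}.
\end{equation*}
For $0<\varepsilon<LR$, the error is therefore at most $\varepsilon$ after
\begin{equation*}
O\Bigl(1+\frac{L^2}{\mu^2}K^2R+\frac L\mu\ln\frac{LR}\varepsilon\Bigr)
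\end{equation*}
steps, with an absolute implied constant.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $x_k\ne x^\ast$. Let $\gamma$ be a geodesic in $\cX$ from $x_k$ to $x^\ast$. For $t\in[0,1]$, the geodesic $u\mapsto\gamma(tu)$ shows that
\begin{equation*}
f(x_{k+1})\le U_{x_k}(\gamma(t))\le f(x_k)+t\,df_{x_k}(\dot\gamma(0))+L\,q_\gamma(t).
\end{equation*}
Combining this with the lower bound in~\eqref{eq:taylor} gives
\begin{equation}\label{eq:progress}
\Delta_k-\Delta_{k+1}\ge t\Delta_k+t\mu\,q_\gamma(1)-L\,q_\gamma(t).
\end{equation}
If $C=0$, the speed is constant and $q_\gamma(t)=t^2q_\gamma(1)$. The choice $t=\mu/L$ proves (i).

For (ii), put $\rho=\|\dot\gamma(0)\|$ and $s=K\rho$. By~\eqref{eq:speed}, $\|\dot\gamma(u)\|\ge\rho/(1+su)$, so
\begin{equation*}
q_\gamma(1)\ge\rho^2\,\frac{s-\ln(1+s)}{s^2}\ge\frac{\rho^2}{2(1+s)}.
\end{equation*}
Take $t=\mu/(4L(1+s))$. Then $st\le1/4$, and~\eqref{eq:speed} gives $\|\dot\gamma\|\le4\rho/3$ on $[0,t]$. Hence $q_\gamma(t)\le\rho^2t^2$, and~\eqref{eq:progress} yields
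\begin{equation*}
\Delta_k-\Delta_{k+1}\ge\frac\mu{4L}\Bigl(\frac{\Delta_k}{1+s}+\frac{\mu s^2}{4K^2(1+s)^2}\Bigr).
\end{equation*}
Keep the first term if $s\le1$ and the second if $s>1$. The step count follows because $\Delta_1\le LR$ by Proposition~\ref{prop:upper}.
\end{proof}

Since $\cX$ is compact, every fixed geometry has a finite $K$. For $\mu>0$, the method therefore converges on each geometry. What fails for $L>2\mu$ is a rate that is uniform over geometries, and the hard manifold must depend on $N$.

\section{Conclusion}
We have computed the minimax error of relatively smooth minimization over compact geodesically convex subsets of statistical manifolds of arbitrary dimension. The intrinsic Hessian bounds alone guarantee uniform convergence exactly when $L\le2\mu$. Beyond this threshold, the rates of mirror descent and Riemannian gradient descent have no common extension to all statistical manifolds. The first uses the convexity of the upper model, and the second the constant speed of geodesics.

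Three questions remain open. We do not know whether a bound on the curvature alone, with no control of the cubic tensor, removes the threshold. We have not determined the minimax error in a fixed dimension, or under the additional assumption of unique primal geodesics. It would also be useful to find curved models on which the envelope in~\eqref{eq:step} can be minimized efficiently.

\appendix
\section{Proofs of auxiliary results}\label{app:proofs}
\subsection{Conformal change}
\begin{proof}[Proof of Lemma~\ref{lem:conformal}]
Put $\psi=-\ln w$. Then $g=e^\psi g_0$ and $\nabla_XY=\nabla^0_XY-g_0(X,Y)\ggrad_{g_0}\psi$. This connection is torsion-free, and
\begin{align*}
(\nabla_Xg)(Y,Z)=e^\psi\bigl(&\partial^3\vphi[X,Y,Z]+d\psi(X)\,g_0(Y,Z)\\
&+d\psi(Y)\,g_0(X,Z)+d\psi(Z)\,g_0(X,Y)\bigr)
\end{align*}
is totally symmetric. From $g(\nabla^\ast_XY,Z)=g(\nabla_XY,Z)+C(X,Y,Z)$ we obtain
\begin{equation*}
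\nabla^\ast_XY=(\nabla^0)^\ast_XY+d\psi(X)\,Y+d\psi(Y)\,X .
\end{equation*}
Thus $\nabla^\ast$ and $(\nabla^0)^\ast$ have the same unparametrized geodesics.

Finally, $\Hess^\nabla f=\partial^2f-df(\ggrad_{g_0}w)\,g$. The primal components of $\ggrad_{g_0}w$ are $(\partial^2\vphi)^{-1}\partial w=\partial_\eta w$, which gives~\eqref{eq:conformal-hessian}.
\end{proof}

\subsection{Convex exhaustion}
\begin{proof}[Proof of Lemma~\ref{lem:connected}]
Since $b$ is convex along geodesics, a geodesic with both endpoints in a sublevel set stays in that set. It therefore suffices to show that
\begin{equation*}
E:\mathcal D\to M\times M,\qquad E(x,v)=(x,\Exp^\nabla_xv),
\end{equation*}
is surjective, where $\mathcal D\subseteq TM$ is the open domain of the exponential map.

We first show that $E$ is proper. Let $S=\{b\le b_0\}$. By compactness there are $m,K>0$ with $\Hess^\nabla b\succeq mg$ and $|C(v,v,v)|\le2K\|v\|^3$ on $S$. Let $\gamma$ be a nonconstant geodesic in $S$. Integration by parts gives
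\begin{align*}
m\int_0^1t(1-t)\|\dot\gamma(t)\|^2\,dt&\le b(\gamma(0))+b(\gamma(1))-2\int_0^1b(\gamma(t))\,dt\\
&\le2(b_0-\min b).
\end{align*}
Fix $t_0\in[0,1]$. After reversing $\gamma$ if necessary, we have $t_0\le1/2$. Restricting the integral to $t=t_0+u$ with $0\le u\le1/4$ and using~\eqref{eq:speed}, we get
\begin{equation*}
\int_0^1t(1-t)\|\dot\gamma(t)\|^2\,dt\ge\frac14\int_0^{1/4}\frac{u\,du}{\bigl(\|\dot\gamma(t_0)\|^{-1}+Ku\bigr)^2}.
\end{equation*}
The right-hand side tends to infinity with $\|\dot\gamma(t_0)\|$. Hence the velocities of all geodesics in $S$ lie in one compact set $Q\subseteq TM$.

Suppose that a sequence in $E^{-1}(S\times S)\subseteq Q$ converges. By continuous dependence, the orbit of the limit under the geodesic flow stays in $Q$ at all times $t\in[0,1]$ for which it is defined. It is therefore defined on all of $[0,1]$, and its endpoints lie in $S$. Thus $E^{-1}(S\times S)$ is compact, and $E$ is proper.

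For a proper smooth map between boundaryless manifolds of equal dimension with connected target, the parity of the number of preimages is the same at all regular values; see~\cite{OR}. Let $o$ minimize $b$. By strict convexity, the only geodesic from $o$ to $o$ is the constant one. The differential of $E$ is invertible along the zero section. So $(o,o)$ is a regular value with exactly one preimage. A point outside the image would be a regular value with no preimage, which is impossible.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476 (2026).

\bibitem{AK} S.~B. Alexander and W.~A. Karr, Convex functions and geodesic connectedness of space-times, \emph{Differential Geom. Appl.} 54 (2017).

\bibitem{Amari} S. Amari, \emph{Information Geometry and Its Applications}, Springer, 2016.

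\bibitem{AA} N. Ay and S. Amari, A novel approach to canonical divergences within information geometry, \emph{Entropy} 17 (2015).

\bibitem{BBT} H.~H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, \emph{Math. Oper. Res.} 42 (2017).

\bibitem{BDX} B. Birnbaum, N.~R. Devanur, and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, \emph{Proc. ACM Conference on Electronic Commerce} (2011).

\bibitem{Boumal} N. Boumal, \emph{An Introduction to Optimization on Smooth Manifolds}, Cambridge University Press, 2023.

\bibitem{CDHS} Y. Carmon, J.~C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).

\bibitem{CB} C. Criscitiello and N. Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles, \emph{Proc. COLT} (2022).

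\bibitem{DSW} M.~L. Do\u{g}an, K. Sakabe, and M. Walter, Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters, arXiv:2609.06633 (2026).

\bibitem{DTAB} R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, Optimal complexity and certification of Bregman first-order methods, \emph{Math. Program.} 194 (2022).

\bibitem{DT} Y. Drori and A. Taylor, On the oracle complexity of smooth strongly convex minimization, \emph{J. Complexity} 68 (2022).

\bibitem{EP} Y. Elshiaty and S. Petra, On relative smoothness in dually flat geometry, arXiv:2611.12182 (2026).

\bibitem{GWS} S. Gunasekar, B. Woodworth, and N. Srebro, Mirrorless mirror descent: a natural derivation of mirror descent, \emph{Proc. AISTATS} (2021).

\bibitem{HM} L. Hamilton and A. Moitra, A no-go theorem for robust acceleration in the hyperbolic plane, \emph{Proc. NeurIPS} (2021).

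\bibitem{HLJMZ} C. He, J. Li, B. Jiang, S. Ma, and S. Zhang, On relatively smooth optimization over Riemannian manifolds, arXiv:2508.03048 (2025).

\bibitem{JST} J. Jiang, L. Shi, and J. Tan, Mirror descent on Riemannian manifolds, arXiv:2603.17527 (2026).

\bibitem{KWR} A.~S. Kainth, T.-K.~L. Wong, and F. Rudzicz, Conformal mirror descent with logarithmic divergences, \emph{Inf. Geom.} 7 (2024).

\bibitem{Kurose} T. Kurose, On the divergences of 1-conformally flat statistical manifolds, \emph{T\^ohoku Math. J.} 46 (1994).

\bibitem{Lauritzen} S.~L. Lauritzen, Statistical manifolds, in \emph{Differential Geometry in Statistical Inference}, Institute of Mathematical Statistics, 1987.

\bibitem{LA} F. L\'eger and P.-C. Aubin-Frankowski, Gradient descent with a general cost, arXiv:2305.04917 (2023).

\bibitem{LFN} H. Lu, R.~M. Freund, and Yu. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, \emph{SIAM J. Optim.} 28 (2018).

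\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{OAT} I. Okamoto, S. Amari, and K. Takeuchi, Asymptotic theory of sequential estimation: differential geometrical approach, \emph{Ann. Statist.} 19 (1991).

\bibitem{OR} E. Outerelo and J.~M. Ruiz, \emph{Mapping Degree Theory}, American Mathematical Society, 2009.

\bibitem{RM} G. Raskutti and S. Mukherjee, The information geometry of mirror descent, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{ZS} H. Zhang and S. Sra, First-order methods for geodesically convex optimization, \emph{Proc. COLT} (2016).

\end{thebibliography}

\end{document}
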